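\documentclass[12pt]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[boxed]{algorithm2e}

\begin{document}

\title{A Short Proof of the Factor Three for Scheduling Unit Tasks
with Dependencies on Processors of Two Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider the non-preemptive scheduling of unit tasks with arbitrary
dependencies on a multiprocessor with two speeds. Chatzigiannakis,
Giannoulis and Spirakis stated that randomized rounding of a linear program
gives an expected makespan of at most three times the optimum, and derived
an actual factor of $3+o(1)$ for programs made of long chains. We give a
short proof that the factor $3$ can be achieved deterministically, in
polynomial time, for every dependence graph. Our algorithm ``Stagger'' uses
the fractional solution directly, as priorities for filling a fixed
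sequence of time slots. Its analysis is one counting inequality summed
along a chain. The same proof gives the factor $K+1$ for unit tasks and $K$
speeds. We also show that the original rounding can miss the factor $3$.
\end{abstract}

\section{Introduction}

Many multiprocessors combine a few fast cores with a larger number of slow
ones. The fast cores shorten the sequential parts of a program, while the
slow cores supply throughput. A scheduler for such a platform has to decide
both when each task runs and at which speed.

A parallel program is a directed acyclic graph (DAG) $G=(V,E)$ of $n$
\emph{unit} tasks. If $(i,j)\in E$, then $i$ is a \emph{predecessor} of $j$
and must be complete when $j$ starts. A \emph{chain} is a directed path.
The platform has $m$ processors in $K$ classes. Class $k$ consists of
$m_k\geq 1$ processors of speed $s_k>0$, on which a task takes time
$1/s_k$. There is no preemption and no communication delay. We write $T$
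for the makespan of a schedule and $T_{opt}$ for the least possible
makespan. In statements about running time the speeds are rational.

For one speed, Graham's list scheduling is a $2$-approximation \cite{G66}.
For $K$ speeds and tasks of arbitrary length, Chudak and Shmoys \cite{CS99}
obtain $K+2\sqrt{K}+1$. They round a linear program (LP) to fix the speed
of every task and then apply list scheduling. These two phases have also
been used for two processor types with unrelated processing times, where
the factor was lowered to $3+2\sqrt2$ \cite{FKLS19}, to $5$ \cite{FLR24}
and recently to $4.147$ \cite{C26}. For disjoint chains and arbitrary
speeds, Chekuri and Bender \cite{CB01} give the factor $6$ and Woeginger
\cite{W00} the factor $2$.

The closest work is that of Chatzigiannakis, Giannoulis and Spirakis
\cite{CGS08}, who consider unit tasks and the two speeds $s>1$ and $1$.
Their main approximation result is a schedule of expected makespan at most
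$3T_{opt}$, for chains and for general DAGs (Theorem~7 and Corollary~2
there). For disjoint chains of length at least $\gamma n$, with
$sm=n^{\epsilon}$ and constants $\gamma,\epsilon\in(0,1)$, they derive an
actual makespan of at most $(3+o(1))T_{opt}$ in expected polynomial time
(Theorem~8 there). They round the LP at random, quote the list scheduling
theorem of \cite{CS99}, modify the assignment, apply Chernoff bounds and
repeat the experiment. This argument has a gap: it bounds the expected
duration of each chain, whereas it needs the expected maximum over all
chains. In Section~\ref{sec:examples} we show that their rounding can in
fact exceed $3T_{opt}$ in expectation. We know of no other proof of the
factor $3$ for general DAGs on all platforms of two speeds.

Our goal is a short proof of this guarantee. We keep the LP, change the
algorithm, and obtain $T\leq 3T_{opt}$ deterministically for every DAG of
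unit tasks. The point is that, for unit tasks, the list scheduling bound of
\cite{CS99} can be attained even for a \emph{fractional} speed assignment.
The rounding and all the probabilistic steps then disappear. The only
result we use without proof is that linear programs can be solved in
polynomial time \cite{K79}.

Several ingredients are known. The LP comes from \cite{CS99}, and the chain
traced back from the last task comes from \cite{G66}. Listing time slots by
their ends is the classical method for independent unit tasks
\cite{DLLV90}. Here it plays the role of letting a fast processor take over
a task from a slow one, as in \cite{BR02}. The HeteroPrio scheduler (see
\cite{B20}) has such takeovers too, and also lets each processor type rank
the tasks in its own order. What we add is to rank by the LP values and to
stagger the slots, so that no time is lost to rounding or to alignment.

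\section{Time Efficiency of Scheduling in Staggered Slots}
\label{sec:proof}

A \emph{fractional speed assignment} consists of numbers $x_{jk}\geq 0$
with $\sum_k x_{jk}=1$ for every task $j$. Let $\rho_k=m_ks_k$ be the rate
at which class $k$ can process tasks, and let
\[
\ell_j=\sum_k\frac{x_{jk}}{s_k},\qquad
C=\max_{\text{chains }L}\ \sum_{j\in L}\ell_j,\qquad
D_k=\frac{1}{\rho_k}\sum_{j\in V}x_{jk}.
\]
These are the fractional duration of task $j$, the longest fractional
duration of a chain, and the load of class $k$.

The \emph{non-preemptive algorithm ``Stagger''} (Alg.~\ref{alg:stagger})
places the tasks in slots that are fixed in advance. Number the processors
of class $k$ from $0$ to $m_k-1$. For $u=0,1,2,\ldots$, class $k$ has the
\emph{slot}
\[
\Bigl[\frac{u}{\rho_k},\ \frac{u}{\rho_k}+\frac{1}{s_k}\Bigr)
\qquad\text{on processor } u\bmod m_k .
\]
Consecutive slots of one processor begin $m_k/\rho_k=1/s_k$ apart, so they
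do not overlap. A task is \emph{eligible} for a slot if it has not been
placed yet and all its predecessors have been placed in slots that end no
later than this slot begins.

\begin{algorithm}
\KwIn{A DAG of unit tasks and a fractional speed assignment $x$}
\KwOut{A non-preemptive schedule}
\BlankLine
\While{some task has not been placed}{
  Visit an unvisited slot with the earliest \emph{end}, and let $k$ be its
  class\;
  \If{some task is eligible for this slot}{
    Place in it an eligible task $j$ with the largest $x_{jk}$\;
  }
}
\caption{``Stagger'' (ties are broken arbitrarily)}
\label{alg:stagger}
\end{algorithm}

The algorithm terminates: while tasks remain, one of them has all its
predecessors placed, and it is eligible for every sufficiently late slot
until it is placed. The schedule is feasible by the definition of
eligibility.

For an example, take two processors of speed $2$ and one of speed $1$. Let
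the tasks be $a,b,c,d$, with the single edge $(a,b)$, and let their shares
on the fast class be $1,1,\frac23,\frac13$. The fast slot $[0,\frac12)$
receives $a$. The fast slot $[\frac14,\frac34)$ begins too early for $b$
and receives $c$. The fast slot $[\frac12,1)$ receives $b$, and the slow
slot $[0,1)$ receives $d$. The slow slot begins at time $0$, but it is
filled only after the slots that end earlier have made their choice.

\begin{theorem}\label{thm:stagger}
For every DAG of unit tasks and every fractional speed assignment,
``Stagger'' produces a schedule of makespan $T\leq C+D_1+\cdots+D_K$.
\end{theorem}

\begin{proof}
Let $f_j$ be the completion time of task $j$, and let $r_j$ be the latest
completion time of a predecessor of $j$, or $0$ if there is none. Let
$B_j=\{i\in V: r_j<f_i\leq f_j\}$. Note that $j\in B_j$.

Fix a task $j$ and a class $k$, and let $N$ be the number of slots of class
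$k$ that begin in $[r_j,\,f_j-1/s_k)$. A slot of this class begins at every
nonnegative multiple of $1/\rho_k$, so
\[
N+1\ \geq\ \rho_k\,(f_j-r_j-1/s_k),
\]
and this also holds when the interval is empty. Each of the $N$ slots ends
strictly between $r_j$ and $f_j$. It is therefore visited after the
predecessors of $j$ are placed and before $j$ is placed. As it begins no
earlier than $r_j$, task $j$ is eligible for it. Hence it receives a task
$i\neq j$ with $x_{ik}\geq x_{jk}$. These $N$ tasks and $j$ itself are
$N+1$ distinct members of $B_j$, which gives
\[
x_{jk}\Bigl(f_j-r_j-\frac1{s_k}\Bigr)
\ \leq\ \frac{(N+1)\,x_{jk}}{\rho_k}
\ \leq\ \frac1{\rho_k}\sum_{i\in B_j}x_{ik}.
\]
Summing over $k$ and using $\sum_k x_{jk}=1$, we get
\begin{equation}\label{eq:task}
f_j-r_j\ \leq\ \ell_j+\sum_k\frac1{\rho_k}\sum_{i\in B_j}x_{ik}.
\end{equation}

Now start from a task that completes at time $T$, and repeatedly move to a
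predecessor that completes last, until there is no predecessor. This traces
a chain $L$ whose intervals $(r_j,f_j]$ partition $(0,T]$. So the sets
$B_j$, $j\in L$, partition $V$. Summing (\ref{eq:task}) over $j\in L$
yields $T\leq C+\sum_k D_k$.
\qed
\end{proof}

\subsection{An LP-relaxation for choosing the priorities}

It remains to choose $x$. With $\ell_j$ and $D_k$ standing for the linear
expressions in $x$ defined above, we minimize $D$ over the variables
$x_{jk}$, $t_j$ and $D$, subject to
\begin{align}
x_{jk}\geq 0,\quad \textstyle\sum_k x_{jk}&=1
   &&\text{for every task } j, \label{eq:assign}\\
D_k&\leq D &&\text{for every class } k, \label{eq:load}\\
\ell_j\leq t_j&\leq D &&\text{for every task } j, \label{eq:time}\\
t_i+\ell_j&\leq t_j &&\text{for every edge } (i,j). \label{eq:prec}
\end{align}
An optimal schedule gives a feasible solution with $D=T_{opt}$: let
$x_{jk}$ indicate the class that runs $j$, and let $t_j$ be the completion
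time of $j$. Thus an optimal solution of the LP has $D\leq T_{opt}$.

\begin{theorem}\label{thm:main}
For every DAG of unit tasks and every platform with $K$ speeds, a
non-preemptive schedule of makespan at most $(K+1)\,T_{opt}$ can be
computed deterministically in polynomial time.
\end{theorem}

\begin{proof}
Solve the LP and run ``Stagger'' on its solution. Adding (\ref{eq:prec})
along a chain and using (\ref{eq:time}) at its two ends shows that
$C\leq D$. By (\ref{eq:load}) and Theorem~\ref{thm:stagger},
\[
T\ \leq\ (K+1)\,D\ \leq\ (K+1)\,T_{opt}.
\]
For the running time we may assume $m_k\leq n$, since no schedule uses more
than $n$ processors. If $s_{\max}$ is the largest speed, then
$T_{opt}\leq n/s_{\max}$. Every visited slot ends by time $T$, so each
processor has at most $s_{\max}T\leq(K+1)n$ visited slots. Each visit takes
polynomial time.
\qed
\end{proof}

Taking $K=2$ gives the factors of Theorems~7 and~8 and Corollary~2 of
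\cite{CGS08}, with no expectation, no $o(1)$ term and no condition on the
chains or on the size of the platform.

\begin{corollary}
For every DAG of unit tasks and any numbers of processors of speeds $s>1$
and $1$, a non-preemptive schedule of makespan at most $3\,T_{opt}$ can be
computed deterministically in polynomial time.
\end{corollary}

\section{Two Examples on Systems of Limited Asymmetry}
\label{sec:examples}

The proof is complete. The following examples explain why it uses neither
of the non-preemptive algorithms of \cite{CGS08}.

The randomized assignment of \cite{CGS08} takes an optimal LP solution and
sends each task $j$, independently, to class $k$ with probability $x_{jk}$.
Consider $p$ processors of speed $6$, $p$ processors of speed $1$, and $2p$
disjoint chains of $7$ tasks. There are $14p$ tasks and the total rate is
$7p$, so both $T_{opt}$ and the LP optimum are at least $2$. A makespan of
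$2$ is attained if half of the chains run six fast tasks and then a slow
one, while the others run a slow task and then six fast ones. Giving every
task the fast share $\frac67$ yields $C=D_1=D_2=2$, so this is an optimal
LP solution. It is constant along each chain, which is the form used in
\cite{CGS08}. Rounding it makes each chain entirely slow with probability
$7^{-7}$, independently of the others. The expected makespan is therefore
at least
\[
7\bigl(1-(1-7^{-7})^{2p}\bigr),
\]
which exceeds $3T_{opt}=6$ for large $p$.

For disjoint chains and a single fast processor of speed $s$, Theorem~5 of
\cite{CGS08} states that the algorithm ``Remnants'' achieves
$T\leq T_{opt}+1/s$. In each round of unit length, that algorithm gives the
fast processor $s$ tasks, exhausting the longest remaining chains first.
The slow processors take one task each from the chains left untouched.
Consider $s=12$, twelve slow processors and twelve chains of $3$ tasks. The
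first round leaves eight chains of $2$ tasks and the second leaves two
single tasks, so $T=2+\frac2{12}$. However, $T_{opt}\leq2$. During $[0,1)$,
six chains run two tasks each on the fast processor while the other six run
one task each on slow processors, and during $[1,2)$ the two groups
exchange roles. So that additive bound does not hold as stated.

\section{Conclusions and Future work}

We showed that unit tasks with arbitrary dependencies can be scheduled in
deterministic polynomial time within a factor $3$ of the optimal makespan
on two speeds, and within $K+1$ on $K$ speeds. The proof rests on one
observation: a slot that could have completed a task earlier goes to a task
with at least as large a share in the class of that slot.

We used the equal length of the tasks in order to fix the slots before
choosing their contents. We leave open whether fractional priorities can
give the same factors for tasks of arbitrary length.

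\begin{thebibliography}{99}

\bibitem{B20}
O.~Beaumont, L.-C.~Canon, L.~Eyraud-Dubois, G.~Lucarelli, L.~Marchal,
C.~Mommessin, B.~Simon, D.~Trystram.
Scheduling on two types of resources: a survey. arXiv:1909.11365, 2019.

\bibitem{BR02}
M.~A.~Bender, M.~O.~Rabin.
Online scheduling of parallel programs on heterogeneous systems with
applications to Cilk. \emph{Theory Comput. Systems} 35:289--304, 2002.

\bibitem{CGS08}
I.~Chatzigiannakis, G.~Giannoulis, P.~G.~Spirakis.
Energy and time efficient scheduling of tasks with dependencies on
asymmetric multiprocessors. arXiv:0804.4039, 2008.

\bibitem{CB01}
C.~Chekuri, M.~A.~Bender.
An efficient approximation algorithm for minimizing makespan on uniformly
related machines. \emph{J. Algorithms} 41(2):212--224, 2001.

\bibitem{C26}
C.-Y.~Chen.
Approximation algorithms for scheduling task graphs on CPU/GPU platforms:
sharper bounds for sequential and moldable tasks. arXiv:2612.19823, 2026.

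\bibitem{CS99}
F.~A.~Chudak, D.~B.~Shmoys.
Approximation algorithms for precedence-constrained scheduling problems on
parallel machines that run at different speeds.
\emph{J. Algorithms} 30(2):323--343, 1999.

\bibitem{DLLV90}
M.~I.~Dessouky, B.~J.~Lageweg, J.~K.~Lenstra, S.~L.~van de Velde.
Scheduling identical jobs on uniform parallel machines.
\emph{Statistica Neerlandica} 44(3):115--123, 1990.

\bibitem{FKLS19}
V.~Fagnon, I.~Kacem, G.~Lucarelli, B.~Simon.
Scheduling on hybrid platforms: improved approximability window.
arXiv:1912.03088, 2019.

\bibitem{FLR24}
V.~Fagnon, G.~Lucarelli, C.~Rapine.
Makespan minimization for scheduling on heterogeneous platforms with
precedence constraints. In \emph{Euro-Par}, 2024.

\bibitem{G66}
R.~L.~Graham.
Bounds for certain multiprocessing anomalies.
\emph{Bell System Tech. J.} 45:1563--1581, 1966.

\bibitem{K79}
L.~G.~Khachiyan.
A polynomial algorithm in linear programming.
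\emph{Soviet Math. Doklady} 20:191--194, 1979.

\bibitem{W00}
G.~J.~Woeginger.
A comment on scheduling on uniform machines under chain-type precedence
constraints. \emph{Oper. Res. Letters} 26(3):107--109, 2000.

\end{thebibliography}

\end{document}
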